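# Tight Bounds for Numerically Stable Multiplication in Model-Based Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based compressive sensing recovers a structured $k$-sparse signal $x\in\mathbb R^n$ from as few as $O(k)$ noisy measurements $y=Ax+e$. For tree-sparse and block-sparse signals with $k\le n^{1/2-\mu}$, Hegde, Indyk, and Schmidt gave a matrix $A$ that can be applied in $O(n\log n)$ time. Model-projections now take linear time, so the matrix accounts for the remaining logarithm in each iteration of recovery.

We determine how much of this logarithm can be removed by *numerically stable* linear circuits, meaning circuits whose average sensitivity to a relative error in one coefficient is bounded. Let $s=k/\log n$ for trees with $k\ge\log n$, and let $s$ be the number of active blocks for block-sparsity. Every matrix with at most $n/2$ rows and columns of norm at most one that permits robust $\ell_2$-recovery, by any decoder, needs stable circuits of size $\Omega(n\log 2s)$. For $k\le n^{1/2-\mu}$ we construct matrices that meet this bound without increasing the order of the number of measurements. In particular, $O(n\log n)$ is optimal for stable circuits when the model is a tree and $k=n^{\Omega(1)}$.

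The proof rests on a structural result: every matrix that permits robust recovery of $s$-sparse vectors has a decoder that is exact on $1$-sparse vectors and additive up to a relative error of $O(1/\log s)$.

**Keywords:** Model-based compressive sensing, tree-sparsity, block-sparsity, linear circuits, numerical stability, lower bounds.

## 1 Introduction

In compressive sensing, a signal $x\in\mathbb R^n$ is observed through $m\ll n$ measurements $y=Ax+e$. Recovery is *robust* if it returns an estimate with $\|x-\widehat x\|_2\le C\|e\|_2$. The model-based framework [BCDH10] restricts the support of $x$ to a known family of $k$-element sets. Two standard families are the rooted subtrees of a wavelet tree and the unions of a few blocks. For trees, and for blocks of at least logarithmic length, $O(k)$ measurements suffice.

Hegde, Indyk, and Schmidt [HIS14] made recovery in these two models run in nearly linear time for $k\le n^{1/2-\mu}$. Each iteration of their algorithm has two costs:

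1. A projection into the model. For blocks this takes linear time. For trees, linear-time approximate projections were later found by Huang, Jin, Li, and Wang [HJLW17].
2. Multiplications by $A$ and $A^T$, which take $O(n\log n)$ time. The transform of Ailon and Liberty [AL09] gives $O(n\log m)$, which is of the same order when $k=n^{\Omega(1)}$.

We ask how far the second cost can be reduced. The answer depends on the arithmetic. With exact complex numbers and unrestricted coefficients, the Fourier transform can be computed in $o(n\log n)$ operations [Ope26], and the matrix of [HIS14] inherits this saving. A matching lower bound must therefore take accuracy into account.

We use a classical measure of accuracy. The *sensitivity* of a coefficient in a linear circuit is the rate at which the computed matrix changes, in Frobenius norm, under a relative change of that coefficient. The sensitivity $W$ of a circuit is the sum over all its coefficients. The normalized FFT and the matrix of [HIS14] have $W=O(n\log n)$, which is a constant per operation. We call such circuits *stable*.

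**Our contributions** Normalize the columns of $A$ to have norm at most one, and let $m\le n/2$. Let $s$ be the number of arbitrary coordinates that always fit into one support. For the models above, we take $s\approx k/\log n$ for trees and $s=k/b$ for blocks of length $b$.

1. If $A$ permits robust recovery, then every linear circuit for $A$ or $A^T$ has sensitivity $\Omega(n\log 2s)$ (Theorems 2 and 4). Hence stable circuits have size $\Omega(n\log 2s)$. There is no restriction on depth, memory, or coefficients, and $A$ need not have the restricted isometry property (RIP).
2. For both models and $k\le n^{1/2-\mu}$, we construct model-RIP matrices with stable circuits of size $O(n\log 2s)$ and the same measurement bound as [HIS14] (Theorem 4). In this range, stable multiplication in linear time is possible exactly when $s=O(1)$.
3. A superlinear bound survives without any assumption on sensitivity. If $A$ permits robust recovery, then a circuit for $A^T$ with bounded coefficients and no overflow has size $\Omega(n\log\log s)$ (Theorem 3). We do not claim that this bound is tight.

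The lower bounds concern multiplication by the measurement matrix. They do not limit the running time of decoders that avoid this operation. Table 1 compares the results with earlier work.

| Paper | Matrix | Algorithms | Operations |
|---|---|---|---|
| [HIS14] | model-RIP | construction | $O(n\log n)$ |
| via [AL09] | model-RIP | construction | $O(n\log m)$ |
| This paper | model-RIP | stable construction | $O(n\log 2s)$ |
| [Ail16] | $n\times n$ Fourier | well-conditioned | $\Omega(n\log n)$ |
| [FHL23] | Johnson–Lindenstrauss | restricted linear algorithms | $\Omega(m\log m)$ |
| This paper | any with robust recovery | stable circuits | $\Omega(n\log 2s)$ |

**Table 1.** Cost of one matrix-vector multiplication. The constructions are for tree-sparsity and block-sparsity with $k\le n^{1/2-\mu}$. The last row assumes $m\le n/2$ and columns of norm at most one.

**Our techniques** The proofs use two ideas.

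1. A matrix with fewer rows than columns has no linear left inverse. We show that robust recovery yields an *almost linear* one, obtained by averaging the Lasso estimator [Tib96] over $\Theta(\log s)$ values of its penalty. We apply this map at every node of a circuit. Each gate contributes a small deviation from linearity, and together these deviations must account for the whole kernel of $A$.
2. For the construction, we group coordinates so that each support meets each group in only $O(s)$ places. Short Hadamard transforms then shrink the groups until a full transform becomes affordable.

**Related work** The closest earlier work is by Ailon [Ail15, Ail16], who used a quasi-entropy potential to prove trade-offs between speed and conditioning for the Fourier transform. That argument follows an invertible machine state and its inverse. The concluding section of [Ail15] asks for such trade-offs for Johnson–Lindenstrauss and RIP constructions. Theorem 2 and its corollaries provide them.

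Fandina, Høgsgaard, and Larsen [FHL23] proved an $\Omega(m\log m)$ bound for a class of embedding algorithms. This is less than $n$ in the range considered here. Nelson and Nguyen [NN13] and Indyk and Razenshteyn [IR13] proved lower bounds on the number of nonzero entries of RIP matrices. These do not constrain dense matrices with fast factorizations. An unconditional bound of order $n\sqrt{\log n}$ has recently been reported for the full Fourier transform; see the account in [SFC26].

Sensitivity analysis of computational graphs goes back to Bauer [Bau74], and lower bounds under stability assumptions to Miller [Mil75]. Our almost linear map is modeled on the Kalton–Peck map [KP79] and on the commutator estimates of real interpolation theory [JRW86].

## 2 Preliminaries

Logarithms are to base two, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_i$ is the $i$-th standard basis vector. The columns of $A\in\mathbb R^{m\times n}$ are $a_1,\dots,a_n$.

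**Structured sparsity** A model is a family $\mathbb M_k$ of $k$-element subsets of $[n]$. We write $\mathcal M_k$ for the vectors supported within one of these sets.

- In the *tree model*, $[n]$ is a perfect $d$-ary tree with $h$ levels, where $d$ is fixed. The supports are the $k$-node subtrees containing the root. We assume $k\ge h$ and set $s=\lfloor k/h\rfloor$.
- In the *block model*, $[n]$ consists of $N$ blocks of length $b$. The supports are the unions of $K$ blocks. We set $s=K=k/b$.

In both cases $\mathcal M_k$ contains every $s$-sparse vector. For trees, join the $s$ nonzero coordinates to the root. A similar observation is used in [IR13].

**Measurement matrices** We say that $A$ permits *$C$-robust recovery* for $\mathcal M_k$ if $\|a_i\|\le1$ for all $i$ and some map $\Delta$ satisfies
$$\|x-\Delta(Ax+e)\|\le C\|e\|\qquad\text{for all }x\in\mathcal M_k,\ e\in\mathbb R^m.$$
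We call $A$ *$(s,\kappa)$-injective* if $\|x\|\le\kappa\|Ax\|$ for all $s$-sparse $x$.

In our two models, $C$-robust recovery implies $(s,C)$-injectivity. Indeed, the choice $x=0$, $e=0$ forces $\Delta(0)=0$, and the choice $e=-Ax$ then gives $\|x\|\le C\|Ax\|$.

A matrix has the $(\delta,t)$-RIP if it preserves the squared norm of every $t$-sparse vector up to a factor $1\pm\delta$. It has the $(\delta,k)$-model-RIP if it does so on $\mathcal M_k$.

**Linear circuits** A linear circuit is a directed acyclic graph with a real coefficient $\alpha_{fg}$ on each edge $(f,g)$. Some sources are designated as *inputs*, and all other nodes are *gates*. Some gates without outgoing edges are designated as *outputs*. A gate computes the linear combination of its predecessors given by the coefficients. The *size* $S$ is the number of edges.

The weight of a path is the product of its coefficients, and the empty path has weight one. For a node $g$, let

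- $u_g(j)$ be the total weight of the paths from input $j$ to $g$;
- $v_g(i)$ be the total weight of the paths from $g$ to output $i$.

On input $y$, the node holds the value $\langle u_g,y\rangle$. A unit error in this value changes the output by $v_g$. Multiplying one coefficient $\alpha_{fg}$ by $1+\varepsilon$ therefore changes the computed matrix by exactly $\varepsilon\alpha_{fg}v_gu_f^T$. The *sensitivity* of the circuit is
$$W=\sum_{(f,g)}|\alpha_{fg}|\,\|u_f\|\,\|v_g\|=\sum_{\text{gates }g}\rho_g\|v_g\|,\qquad\text{where}\quad\rho_g=\sum_f|\alpha_{fg}|\,\|u_f\|.$$
A family of circuits is *stable* if $W=O(S)$.

Reversing all edges exchanges the vectors $u_g$ and $v_g$. It turns a circuit for $A$ into a circuit for $A^T$ with the same size and sensitivity.

## 3 An almost linear decoder

Throughout this section, $A$ is $(s,\kappa)$-injective with $s\ge4$. Its columns are then nonzero, and no two are parallel. Define the weighted $\ell_1$-norm
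$$\nu(x)=\sum_i\|a_i\|\,|x_i|.$$
We first extend injectivity to all vectors. The argument is Maurey's sampling method, as in the transfer principle of [Oli13].

**Lemma 1.** *Every $z\in\mathbb R^n$ satisfies $\|z\|^2\le\kappa^2\big(\|Az\|^2+\nu(z)^2/s\big)$.*

*Proof.* Assume $z\ne0$. Let the random vector $\xi$ equal $\nu(z)\operatorname{sign}(z_i)\mathbf 1_i/\|a_i\|$ with probability $\|a_i\||z_i|/\nu(z)$. Then $\mathbb E\xi=z$ and $\|A\xi\|=\nu(z)$. The mean $\bar\xi$ of $s$ independent copies is $s$-sparse, so
$$\|z\|^2\le\mathbb E\|\bar\xi\|^2\le\kappa^2\,\mathbb E\|A\bar\xi\|^2\le\kappa^2\big(\|Az\|^2+\nu(z)^2/s\big).\qquad\square$$

### 3.1 Properties of the regularization path

Let $L=\lfloor\frac12\log s\rfloor$ and $\lambda_t=2^{-t}$. For a unit vector $u\in\mathbb R^m$, consider the Lasso problem
$$\varphi_u(\lambda)=\min_x\ \tfrac12\|u-Ax\|^2+\lambda\nu(x).\tag{1}$$
For $t\in[L]$, let $x_t(u)$ be a minimizer at $\lambda=\lambda_t$, and let $r_t(u)=u-Ax_t(u)$ be its residual.

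**Lemma 2.** *The following hold for every unit vector $u$.*

1. *$|\langle r_t(u),Az\rangle|\le\lambda_t\nu(z)$ for all $z\in\mathbb R^n$ and $t\in[L]$.*
2. *$\sum_{t=1}^L\lambda_t\,\nu(x_t(u))\le1$.*
3. *If $u=a_i/\|a_i\|$, then $(1-\lambda_t)\mathbf 1_i/\|a_i\|$ is a minimizer at $\lambda_t$.*

*Proof.* Comparing $x_t(u)$ with $x_t(u)+\varepsilon z$ in (1) gives
$$\varepsilon\langle r_t(u),Az\rangle\le\tfrac12\varepsilon^2\|Az\|^2+\lambda_t|\varepsilon|\nu(z).$$
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from either side. This proves the first claim.

Using $x_t(u)$ as a candidate at $\lambda_{t+1}=\lambda_t/2$ gives
$$\tfrac12\lambda_t\nu(x_t(u))\le\varphi_u(\lambda_t)-\varphi_u(\lambda_{t+1}).$$
The right side telescopes, and $0\le\varphi_u\le\frac12$. This proves the second claim.

For the third, note that $\|Ax\|\le\nu(x)$. With $\tau=\|Ax\|$, the objective is at least $\frac12(1-\tau)^2+\lambda_t\tau\ge\lambda_t-\lambda_t^2/2$. The stated vector attains this value. □

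### 3.2 Constructing the decoder

Choose one unit vector $u$ on each line through the origin, and fix its minimizers $x_t(u)$. On the line spanned by $a_i$, choose $u=a_i/\|a_i\|$ and the minimizers from Lemma 2(3). Extend the definition by $x_t(cu)=c\,x_t(u)$ for all real $c$. By symmetry, $x_t(-u)$ is a minimizer for $-u$. Now set
$$\Theta(u)=\sum_{t=1}^Lx_t(u),\qquad\Gamma=\sum_{t=1}^L(1-\lambda_t),\qquad\Psi=\Theta/\Gamma.$$
The next theorem rests on the fact that the additivity error of $\Theta$ does not grow with the number of terms.

**Theorem 1.** *Let $A$ be $(s,\kappa)$-injective with $s\ge4$, and let $\eta=40\kappa/\log s$. The map $\Psi:\mathbb R^m\to\mathbb R^n$ satisfies $\Psi(cu)=c\Psi(u)$ for all real $c$, and $\Psi(a_i)=\mathbf 1_i$ for all $i$. For any finite list of vectors $w_j\in\mathbb R^m$,*
$$\Big\|\Psi\Big(\sum_jw_j\Big)-\sum_j\Psi(w_j)\Big\|\le\eta\sum_j\|w_j\|.$$

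*Proof.* The first two properties hold by construction. For the third, we begin by showing that $A\Theta$ is almost self-adjoint. For unit vectors $u$ and $w$, substitute $u=Ax_t(u)+r_t(u)$ and $w=Ax_t(w)+r_t(w)$ to get
$$\langle Ax_t(u),w\rangle-\langle u,Ax_t(w)\rangle=\langle Ax_t(u),r_t(w)\rangle-\langle r_t(u),Ax_t(w)\rangle.$$
By Lemma 2(1), the absolute value is at most $\lambda_t\nu(x_t(u))+\lambda_t\nu(x_t(w))$. Summing over $t$ and using Lemma 2(2) and homogeneity, we obtain for all $u,w\in\mathbb R^m$
$$|\langle A\Theta(u),w\rangle-\langle u,A\Theta(w)\rangle|\le2\|u\|\|w\|.\tag{2}$$
Lemma 2(2) also gives
$$\nu(\Theta(u))\le2^L\|u\|\le\sqrt s\,\|u\|.\tag{3}$$

Let $\sigma=\sum_j\|w_j\|$ and $z=\Theta(\sum_jw_j)-\sum_j\Theta(w_j)$. Fix a unit vector $w$ and apply (2) to each term of $\langle Az,w\rangle$. The resulting main terms cancel, because $u\mapsto\langle u,A\Theta(w)\rangle$ is linear. Hence
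$$|\langle Az,w\rangle|\le2\Big\|\sum_jw_j\Big\|+2\sigma\le4\sigma,$$
and so $\|Az\|\le4\sigma$. By (3), $\nu(z)\le2\sqrt s\,\sigma$. Lemma 1 now yields $\|z\|\le\sqrt{20}\,\kappa\sigma\le5\kappa\sigma$. The theorem follows since $\Gamma\ge L/2\ge\frac18\log s$. □

## 4 Lower bounds for matrix-vector multiplication

We now apply $\Psi$ to the vectors $u_g$ of a circuit for $A^T$. Both of our lower bounds follow from one inequality.

**Lemma 3.** *Let $A$ and $\eta$ be as in Theorem 1, and consider any circuit for $A^T$. Let $P$ be the orthogonal projection onto a subspace $E\subseteq\ker A$. Then*
$$\dim E\le\eta\sum_{\text{gates }g}\rho_g\|Pv_g\|.$$

*Proof.* Each gate satisfies $u_g=\sum_f\alpha_{fg}u_f$. By Theorem 1,
$$\Psi(u_g)=\sum_f\alpha_{fg}\Psi(u_f)+z_g,\qquad\|z_g\|\le\eta\rho_g.$$
Unroll this recurrence from output $i$ back to the inputs. At that output, $u_g=a_i$. At input $j$, $u_g$ is the $j$-th basis vector of $\mathbb R^m$. Let $X\in\mathbb R^{n\times m}$ have the images of these basis vectors under $\Psi$ as its columns. We obtain $\mathbf 1_i=Xa_i+\sum_gv_g(i)z_g$, or in matrix form,
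$$I=XA+\sum_gz_gv_g^T.$$
Multiply by $P$ on the right and take the trace. Since $AP=0$, this gives $\dim E=\sum_g\langle z_g,Pv_g\rangle$. The Cauchy–Schwarz inequality finishes the proof. □

### 4.1 Sensitivity and rounding error

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ be $(s,\kappa)$-injective with $s\ge4$. Every linear circuit for $A$ or $A^T$ has sensitivity*
$$W\ge\frac{(n-m)\log s}{40\kappa}.$$

*Proof.* For $A^T$, apply Lemma 3 with $E=\ker A$. For $A$, first reverse the circuit. □

The theorem gives a trade-off between size and accuracy. We use the standard stochastic model of rounding, in which every product incurs an independent relative error.

**Corollary 1.** *In Theorem 2, suppose also that $m\le n/2$ and $\|a_i\|\le1$ for all $i$. Multiply the $S$ coefficients of a circuit for $A$ by independent factors of mean $1$ and variance $\varepsilon^2$. The perturbed circuit computes a matrix $\widetilde A$ with*
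$$\frac Sn\cdot\frac{\mathbb E\|\widetilde A-A\|_F^2}{\varepsilon^2\|A\|_F^2}\ \ge\ \Big(\frac{\log s}{80\kappa}\Big)^2.$$

*Proof.* A path uses each edge at most once, so $\widetilde A$ is multilinear in the relative errors. Distinct monomials in these errors are uncorrelated. Keeping only the terms of degree one,
$$\mathbb E\|\widetilde A-A\|_F^2\ge\varepsilon^2\sum_{(f,g)}\alpha_{fg}^2\|u_f\|^2\|v_g\|^2\ge\varepsilon^2W^2/S.$$
Now use Theorem 2 and $\|A\|_F^2\le n$. □

For the FFT, both factors on the left are $\Theta(\log n)$ as $\varepsilon\to0$. So for $s=n^{\Omega(1)}$ and constant $\kappa$, a circuit that matches the accuracy of the FFT has size $\Omega(n\log n)$.

### 4.2 Fixed-point arithmetic and cancellation

The loss of accuracy forced by Corollary 1 can be offset by $O(\log\log s)$ additional bits of precision. Our second bound holds at any precision. A circuit has *no overflow* if $\|u_g\|\le1$ at every node. Equivalently, all values stay in $[-1,1]$ whenever the input has norm at most one. For a gate $g$, let $\beta_g=\max\{1,\sum_f|\alpha_{fg}|\}$.

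**Theorem 3.** *Let $A$ be $(s,\kappa)$-injective with $s\ge4$, $m\le n/2$, and $\|a_i\|\le1$ for all $i$. Put $B=\frac n6\log\frac{\log s}{40\kappa}$.*

1. *Every circuit for $A^T$ with no overflow satisfies $\sum_{\text{gates }g}\log(2\beta_g)\ge B$.*
2. *Every circuit for $A^T$ satisfies $\sum_{\text{gates }g:\,u_g\ne0}\big(1+\log\frac{\rho_g}{\|u_g\|}\big)\ge B$.*

The proof is in Appendix A. For constant $\kappa$ and bounded coefficients, the first part gives size $\Omega(n\log\log s)$. In the second part, $\log(\rho_g/\|u_g\|)$ measures how many leading bits cancel at $g$ on a Gaussian input. A circuit with $O(n)$ gates must therefore cancel $\Omega(\log\log s)$ bits per gate on average as $s\to\infty$.

## 5 Compressive Sensing Recovery

We return to the two sparsity models. Appendix B constructs matrices that match Theorem 2, and together the two bounds give our main result.

**Theorem 4.** *Fix $C\ge4$ and $\mu>0$. Consider the tree model with $s=\lfloor k/h\rfloor\ge1$ or the block model with $s=K\ge1$.*

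1. *If $A$ has at most $n/2$ rows and permits $C$-robust recovery, then every circuit for $A$ or $A^T$ has sensitivity $\Omega(n\log 2s)$. In particular, stable circuits have size $\Omega(n\log 2s)$.*
2. *For trees, let $k\le n^{1/2-\mu}$ with $n$ sufficiently large. For blocks, let $K\le N^{1/2-\mu}$ with $N$ sufficiently large. Then some matrix permits $C$-robust recovery and has a stable circuit of size $O(n\log 2s)$. It has $O(k)$ rows for trees and $O(k+K\log N)$ rows for blocks.*

*Proof.* In the first part, $A$ is $(s,C)$-injective. For $s\ge4$, apply Theorem 2. For $s<4$, the outputs of a circuit for $A^T$ already contribute at least $\sum_i\|a_i\|\ge n/C$ to $W$.

For the second part, take the matrix from Corollary 3 in Appendix B with the $(\frac12,2k)$-model-RIP, and divide it by $\sqrt{3/2}$. The result $A$ has columns of norm at most one and satisfies $\|z\|\le\sqrt3\|Az\|$ on $\mathcal M_{2k}$. Let $\widehat x$ minimize $\|y-A\widehat x\|$ over $\mathcal M_k$. Then $x-\widehat x\in\mathcal M_{2k}$ and $\|A(x-\widehat x)\|\le2\|e\|$, so $\|x-\widehat x\|\le4\|e\|$. □

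Corollary 3 allows any constant RIP error and any constant multiple of $k$. Its matrices can therefore be used in the iterative algorithms of [BCDH10, HIS15]. With linear-time projections [HJLW17], recovery takes $O\big(n\log(2s)\log\frac{\|x\|}{\|e\|}\big)$ time in the range of Theorem 4(2).

The case $b=1$ shows that the order $1/\log s$ in Theorem 1 is optimal. A smaller additivity error would, through Lemma 3, contradict Theorem 4(2).

The lower bound also applies to Johnson–Lindenstrauss maps.

**Corollary 2.** *Let $A$ be a random $m\times n$ matrix with $m\le n/2$. Suppose that $\Pr\big[\,|\|Ax\|^2-1|>\frac14\,\big]\le2^{-t}$ for each unit vector $x$, and that $s=\lfloor t/(2\log 9n)\rfloor\ge4$. With probability at least $1-2^{-t/2}$, every circuit for $A$ has sensitivity $\Omega(n\log s)$.*

*Proof.* We use the net argument of [BDDW08]. The unit sphere on each support of size $s$ has a $\frac14$-net with at most $9^s$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound over $(9n)^s\le2^{t/2}$ points gives the $(\frac12,s)$-RIP. Now apply Theorem 2 with $\kappa=\sqrt2$. □

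## A Fixed-point arithmetic and cancellation

The proof combines Lemma 3 with a determinant bound in the manner of Morgenstern [Mor73]. As in [Ail15], we project away the directions in which errors are amplified most.

*Proof of Theorem 3.* Consider a circuit with no overflow. Let $p$ be its number of gates and let $Z=\sum_g\log(2\beta_g)$. Then $n\le p\le Z$.

Let $\Lambda$ be the $p\times p$ matrix with $\Lambda_{gf}=\alpha_{fg}$ for gates $f$ and $g$. In topological order it is strictly lower triangular, and the entries of $(I-\Lambda)^{-1}$ are the total path weights between gates. Let $Q\in\mathbb R^{n\times p}$ select the outputs, and put
$$T=\operatorname{diag}(\beta)^{-1}(I-\Lambda),\qquad V=QT^{-1}.$$
Column $g$ of $V$ is $\beta_gv_g$, and $\det T=\prod_g\beta_g^{-1}$.

Every row of $T$ has squared norm at most $2$, so $T^TT+Q^TQ$ has trace at most $3p$. The arithmetic-geometric mean inequality gives
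$$\det(I+V^TV)=\det(T^TT+Q^TQ)\prod_g\beta_g^2\le3^p\prod_g\beta_g^2\le4^Z.$$
Let $r=\lceil n/4\rceil$ and $\zeta=Z/n\ge1$. The $r$-th largest singular value of $V$ satisfies $\sigma_r^{2r}\le4^Z$, and hence $\sigma_r\le2^{4\zeta}$.

Let $E$ consist of the vectors in $\ker A$ that are orthogonal to the first $r-1$ left singular vectors of $V$. Then $\dim E\ge n/4$, and the projection $P$ onto $E$ satisfies $\|PV\|_F\le\sigma_r\sqrt{\dim E}$. Since there is no overflow, $\rho_g\le\beta_g$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\dim E\le\eta\sqrt p\,\|PV\|_F\le\eta\,\sigma_r\sqrt{p\dim E}.$$
Therefore $1/\eta\le2\sqrt\zeta\cdot2^{4\zeta}\le2^{6\zeta}$. This is the first claim.

For the second claim, delete the gates with $u_g=0$. Replace each remaining coefficient $\alpha_{fg}$ by $\alpha_{fg}\|u_f\|/\|u_g\|$. Node $g$ now computes the linear form $u_g/\|u_g\|$. The new circuit therefore has no overflow, and its parameter $\beta_g$ equals the ratio $\rho_g/\|u_g\|$ of the original circuit. It computes the transpose of the matrix with columns $a_i/\|a_i\|$. This matrix is $(s,\kappa)$-injective because $\|a_i\|\le1$, so the first claim applies. □

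## B Construction of a fast and stable model-RIP matrix

For a power of two $p$, let $H_p$ be the orthogonal Walsh–Hadamard matrix. It is a product of $\log p$ orthogonal matrices with two nonzero entries per row. We use two known facts, each for fixed $\delta\in(0,1)$.

- **Fact 1** [RV08]. For $t\le p$, some list of $q=O(t\log^4p)$ rows of $H_p$, scaled by $\sqrt{p/q}$, has the $(\delta,t)$-RIP.
- **Fact 2** [BDDW08, BCDH10]. Given $M$ subspaces of dimension at most $k$, some matrix with $O(k+\log M)$ rows preserves squared norms on all of them up to a factor $1\pm\delta$.

### B.1 Building blocks

A product $M=M_r\cdots M_1$ defines a layered circuit with one edge for each nonzero entry of each factor. We write $\operatorname{nnz}$ for the number of nonzero entries.

**Lemma 4.** *Suppose that each of $M_1,\dots,M_{r-1}$ is a multiple of a matrix with orthonormal rows. Then the layered circuit has sensitivity at most $\|M\|_F\sum_{j=1}^r\sqrt{\operatorname{nnz}(M_j)}$.*

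*Proof.* In every layer of nodes except the last, the vectors $u_g$ are orthogonal. In the last layer, the vectors $v_g$ are orthogonal. Moreover, $M=\sum_gv_gu_g^T$ when $g$ ranges over any one layer. Summing over the edges that enter layer $j$, we get
$$\sum_{(f,g)}\alpha_{fg}^2\|u_f\|^2\|v_g\|^2=\sum_g\|u_g\|^2\|v_g\|^2=\|M\|_F^2.$$
Apply the Cauchy–Schwarz inequality in each layer. □

For $k\le n^{1/2-\mu}$, the Hadamard version of the matrix in [HIS14] has this form, with $O(\log n)$ factors of $O(n)$ nonzero entries each. Its sensitivity is thus $O(n\log n)$.

**Lemma 5.** *Let $t\ge256$ be a power of two and let $p=t^8$. There is a matrix $R$ selecting $p/256$ distinct rows such that $\Phi_t=16RH_p$ has the $(1/t,t)$-RIP.*

*Proof.* Choose the rows uniformly without replacement. The columns of $\Phi_t$ have norm one. The inner product of two distinct columns is the average, over the chosen rows, of one of the $p-1$ nonconstant Walsh characters.

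By Hoeffding's inequality for sampling without replacement [Hoe63], such an average exceeds $t^{-2}$ in absolute value with probability at most $2\exp(-t^4/512)$. Since $2t^8\exp(-t^4/512)<1$, some choice makes all these inner products at most $t^{-2}$ in absolute value. Gershgorin's theorem gives the RIP. □

### B.2 The matrix

**Theorem 5.** *Fix $\delta\in(0,1)$ and $\mu\in(0,\frac1{10}]$. Let $\mathbb M_k$ be a model with $k\le n^{1/2-\mu}$, and let $1\le s\le n$. Suppose that $[n]$ has a partition into at most $n^{9/10}$ classes such that every support meets every class in at most $s$ coordinates. Then some matrix with $O(k+\log|\mathbb M_k|+\log n)$ rows has the $(\delta,k)$-model-RIP, squared column norms at most $1+\delta$, and a circuit of size $\Theta(n\log 2s)$ and sensitivity $O(n\log 2s)$.*

*Proof.* Let $t_0$ be the smallest power of two that is at least $\max\{s,256,20/\delta\}$, and put $t_{j+1}=t_j^9$. If $t_1>n^\mu$, set $J=0$ and $D=1$. Otherwise let $J$ be the largest index with $t_J\le n^\mu$, and set $D=t_J$. In both cases $D\le n^\mu<t_{J+1}$, so
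$$\log n=O(9^J\log t_0).\tag{4}$$

*Grouping.* Cut each class into groups of $D$ coordinates, filling its last group with dummy coordinates. This uses at most $n+n^{9/10}D\le2n$ coordinates. Add dummy groups until the dimension $n_0$ is a power of two in $[2n,4n)$.

Let $\mathbb F$ consist of the supports in $\mathbb M_k$ and all $n_0$ singletons. A vector $x$ supported within a member of $\mathbb F$ has at most $t_0$ nonzero entries per group.

*Shrinking the groups.* For $j=0,\dots,J-1$, stage $j$ cuts each group into segments of length $t_j^8$ and applies $\Phi_{t_j}$ to each segment. Before this stage, a group has length $D/256^j$. This is a multiple of $t_j^8$, because both numbers are powers of two and $D\ge t_j^9\ge256^jt_j^8$.

If a vector has at most $t_j$ nonzero entries per group, then stage $j$ preserves its squared norm up to a factor $1\pm1/t_j$. The image has at most $t_j\cdot t_j^8=t_{j+1}$ nonzero entries per group. Since $\sum_j1/t_j\le\delta/10$, the stages together preserve $\|x\|^2$ up to a factor $1\pm\delta/5$.

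Write $n_j=n_0/256^j$. The final image of $x$ lies in $\mathbb R^{n_J}$. It is nonzero in at most $k$ groups, so it is $kD$-sparse. Note that $kD\le\sqrt n\le n_0/D\le n_J$.

*Reducing to few rows.* We finish with the two-step construction of [HIS14]. First apply Fact 1 with error $\delta/5$ and sparsity $kD$, which leaves $q=O(kD\log^4n)$ coordinates. Then apply Fact 2, with error $\delta/5$, to the images of the $|\mathbb F|$ coordinate subspaces. This leaves $m=O(k+\log|\mathbb F|)$ coordinates.

Let $A'$ be the composition of all these maps. It preserves squared norms up to a factor $1\pm\delta$ on every member of $\mathbb F$. In particular, its squared column norms are at most $1+\delta$, and $\|A'\|_F=O(\sqrt n)$.

*Size and sensitivity.* The last two steps have the form $GH_{n_J}$, where $G$ has at most $q$ nonzero columns. Since $m=O(k\log n)$,
$$\operatorname{nnz}(G)\le mq=O(k^2D\log^5n)=O(n).$$
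Stage $j$ is a product of $O(9^j\log t_0)$ factors with at most $2n_j$ nonzero entries each. By (4), the same holds for $H_{n_J}$ with $j=J$. The total size is therefore
$$O\Big(n+n\log t_0\sum_{j=0}^J(9/256)^j\Big)=O(n\log t_0).$$
All factors except $G$ are multiples of matrices with orthonormal rows. Lemma 4 bounds the sensitivity by
$$O(\sqrt n)\cdot O\Big(\sqrt n+\sqrt n\log t_0\sum_{j=0}^J(9/16)^j\Big)=O(n\log t_0).$$

Finally, delete the dummy inputs. This removes coordinates from the vectors $u_g$ and leaves the vectors $v_g$ unchanged, so the sensitivity does not increase. The first round of Hadamard transforms still has $\Omega(n\log t_0)$ edges. Since $\log t_0=\Theta(\log 2s)$, the theorem follows. □

### B.3 Trees and blocks

**Corollary 3.** *Fix $\delta\in(0,1)$ and an integer $c\ge1$. Under the assumptions of Theorem 4(2), some matrix with the number of rows stated there has the $(\delta,ck)$-model-RIP, squared column norms at most $1+\delta$, and a circuit of size $\Theta(n\log 2s)$ and sensitivity $O(n\log 2s)$.*

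*Proof.* We may assume $\mu\le\frac1{10}$. We apply Theorem 5 to $\mathbb M_{ck}$ with $\mu/2$ in place of $\mu$.

*Trees.* Number the levels $1,\dots,h$ from the root. Each node on a level at most $3h/4$ forms its own class. Two deeper nodes share a class if they occupy the same position below their respective ancestors on level $\lceil h/2\rceil$. This gives $O(n^{3/4})$ classes.

Distinct nodes in one class have distinct ancestors on level $\lceil h/2\rceil$. The paths to these ancestors are disjoint, and each has more than $h/4$ nodes. A rooted subtree with $ck$ nodes therefore meets a class at most $4ck/h\le8cs$ times. The row bound follows from $\log|\mathbb M_{ck}|=O(k)$ [BCDH10] and $\log n=O(h)=O(k)$.

*Blocks.* Let $b_0=\lceil\log N\rceil$, and suppose first that $b<2b_0$. Two coordinates share a class if they have the same position within their blocks. There are $b\le n^{9/10}$ classes, and each support meets each class $cK$ times. For large $N$ we also have $cKb\le n^{1/2-\mu/2}$. Theorem 5 gives a matrix with $O(Kb+K\log N)$ rows.

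If $b\ge2b_0$, split the $b$ positions into intervals with lengths in $[b_0,2b_0)$. An interval of length $b'$ defines a block model on $Nb'$ coordinates, for which the previous case gives $O(Kb')$ rows. Take the direct sum of these matrices. Squared norms, row counts, sizes, and sensitivities all add, which proves the claim. □
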